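\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BOne}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{frontmatter}

\title{Monotonicity-preserving combinations of the least squares approximations of Lov\'asz extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Lov\'asz extension on $[0,1]^n$ has a best least squares approximation of each degree. These approximations, computed by Marichal and Mathonet \cite{MarMat08}, need not be nondecreasing when the function is. We ask which fixed linear combinations of them preserve monotonicity or, equivalently, by which factors the associated interaction indices can be multiplied, order by order, without destroying it. For every $n$ we show that the answer is given by $n$ explicit, linearly independent inequalities, and we compute the extreme solutions. We do the same for nonnegativity, convexity, and differences of any given order. We then determine the quadratic penalties, with one weight per interaction order, for which penalized least squares preserves monotonicity at every penalty level. The harmonic numbers are such weights. Up to normalization, they are the largest possible ones on the orders from $1$ to $(n+1)/2$.
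\end{abstract}

\begin{keyword}
Lov\'asz extension \sep discrete Choquet integral \sep least squares approximation \sep interaction index \sep shape preservation \sep harmonic numbers.
\end{keyword}
\end{frontmatter}

\section{Introduction and problem setting}

Let $N:=\{1,\ldots,n\}$ be a set of criteria or players. A set function on $N$ can be regarded as a function $f:\{0,1\}^n\to\R$, which we identify with its multilinear polynomial. This polynomial and the {\em Lov\'asz extension}\/ $\hat f:[0,1]^n\to\R$ have the same coefficients \cite{GraMarRou00}:
$$
f(\bx)=\sum_{S\subseteq N}a(S)\prod_{i\in S}x_i,\qquad \hat f(\bx)=\sum_{S\subseteq N}a(S)\min_{i\in S}x_i,
$$
where the empty minimum is $1$. Up to an affine change of scale, the nonconstant nondecreasing Lov\'asz extensions are the discrete Choquet integrals used in decision making.

Let $V_k$ be the space of Lov\'asz extensions with $a(S)=0$ for $|S|>k$, and let $A_k:V_n\to V_k$ be the orthogonal projector in $L^2([0,1]^n)$. Marichal and Mathonet \cite{MarMat08} computed $A_k$, and they defined an interaction index $I_M(f,S)$ as the coefficient of $\min_{i\in S}x_i$ in $A_{|S|}\hat f$. One of their motivations was to replace a Choquet integral by a simpler aggregation function. However, the approximation may fail to be one. For instance, if
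$$
\hat f(\bx)=\max\{\min\{x_1,x_2\},x_3\},
$$
then $A_2\hat f$ has slope $-3/10$ in $x_1$ on the region $x_2<x_1<x_3$. Improving the first score then lowers the overall score.

When partial sums of an orthogonal expansion lose positivity, the classical remedy is to average them. We therefore consider the operators
\begin{equation}\label{eq:M}
M_\lambda:=\sum_{k=0}^n\lambda_k\,(A_k-A_{k-1})\qquad(A_{-1}:=0)
\end{equation}
and ask the following question: {\em for which $\lambda$ is $M_\lambda\hat f$ nondecreasing whenever $\hat f$ is?}

For the approximations of pseudo-Boolean functions of Hammer and Holzman \cite{HamHol92}, the corresponding question is well understood. The choice $\lambda_k=\eta^k$, with $0\leqslant\eta\leqslant1$, gives the noise operator \cite{ODo14}, which preserves monotonicity. In that setting the matrix of any combination depends only on the Hamming distance, so its positivity is expressed by one Krawtchouk inequality for each distance (see \cite{DiaGri12}). Neither fact carries over to Lov\'asz extensions. Geometric factors with $2/3<\eta<1$ already fail for $n=3$, and the matrix of $M_\lambda$ depends on three parameters instead of one.

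We show (see Section 2) that one inequality for each distance nevertheless suffices. For all $0\leqslant r\leqslant n$, the operator $M_\lambda$ preserves the nonnegativity of the $r$th differences if and only if $n-r+1$ explicit linear forms in $\lambda_r,\ldots,\lambda_n$ are nonnegative. These forms are independent, so the solutions form a simplicial cone, and we give its generators. Monotonicity is the case $r=1$.

We then consider (see Section 3) least squares with a penalty on each interaction order, and we characterize the weights that preserve the same properties at every penalty level. In particular, for every $\tau>0$ the minimizer $\hat g\in V_n$ of
\begin{equation}\label{eq:harmpen}
\|\hat f-\hat g\|^2+\tau\sum_{k=0}^{n-1}\frac{\|\hat g-A_k\hat g\|^2}{k+1}
\end{equation}
is nonnegative, nondecreasing, or convex whenever $\hat f$ is. The weights of this penalty are the harmonic numbers, and we prove that they are extremal on the orders $s$ with $r<s\leqslant(n+r)/2$. Finally (see Section 4), the sequences that work for all $n$ at once are the mixtures of Legendre functions of the second kind.

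The closest earlier work comes from probability. Griffiths and Span\`o \cite{GriSpa13} studied positive-definite sequences for Jacobi and Hahn expansions. Crane \cite{Cra14} represented exchangeable consistent Markov chains on infinite sequences by random stochastic matrices. The recent preprint \cite{Sup26} decomposes, according to their odds ratio, the random $2\times2$ stochastic matrices that are reversible for a beta law. The decomposition behind Section 4 is the symmetric case of that one, and we do not claim it as new; we give a short proof and compute the resulting sequences. Harmonic numbers are known as eigenvalues of related Markov generators \cite{FraGiaKur20,GiaMoh26}, and the positivity property of (\ref{eq:harmpen}) is a counterpart of this fact. Our main contribution is the exact solution for each fixed $n$, where no representation by random matrices is available in general, together with its consequences. To our knowledge these results are new.

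Throughout, $s$ and $r$ denote the cardinalities of $S$ and $R$, and $H_s:=\sum_{l=1}^s1/l$. We write $\BOne_T$ for the characteristic vector of $T$, $\BOne:=\BOne_N$, and $\partial_Sf$ for the derivative of the polynomial $f$ in the variables indexed by $S$. Operators on $V_n$ also act on the polynomials $f$, through $f\leftrightarrow\hat f$. We regard $\lambda$ as an infinite real sequence $(\lambda_s)_{s\geqslant0}$, of which only $\lambda_0,\ldots,\lambda_n$ enter (\ref{eq:M}).

\section{Admissible combinations of the approximations}

Fix $r\in\{0,\ldots,n\}$ and put $d:=n-r$.

\begin{defn}
We say that $f$ and $\hat f$ are {\em $r$-positive}\/ if $\partial_Rf\geqslant0$ on $\{0,1\}^n$ for every $R\subseteq N$ of cardinality $r$. We say that $\lambda$ is {\em $(n,r)$-admissible}\/ if $M_\lambda$ maps every $r$-positive element of $V_n$ to an $r$-positive one.
\end{defn}

For $r=0,1,2$, being $r$-positive means that $\hat f$ is nonnegative, nondecreasing, or concave, respectively; see \cite{Lov83} for the last case. By linearity, preserving concavity is the same as preserving convexity.

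We first express the matrix of $M_\lambda$ through a linear functional on polynomials in two variables (Lemma~\ref{lem:kernel}). We then show that every entry is a nonnegative combination of a few particular ones (Lemma~\ref{lem:balance}). Evaluating these gives the criterion (Theorem~\ref{thm:main}).

The only result that we need from \cite{MarMat08} is the formula
\begin{equation}\label{eq:IM}
I_M(f,S)=\int_0^1(\partial_Sf)(p\BOne)\,dF_s(p),
\end{equation}
where $F_s$ is the probability distribution on $[0,1]$ with density proportional to $p^s(1-p)^s$ (see \cite[\S3]{MarMat08}).

\begin{prop}\label{prop:index}
For every $S\subseteq N$ we have $I_M(M_\lambda f,S)=\lambda_s\,I_M(f,S)$.
\end{prop}

\begin{pf*}{Proof.}
Since $A_sA_k=A_{\min\{s,k\}}$, the index $I_M(A_kf,S)$ equals $I_M(f,S)$ if $s\leqslant k$ and $0$ otherwise. Now use (\ref{eq:M}).\qed
\end{pf*}

Let $\cP:=\R[b,c]$, and set $\rho:=c-b$ and $\chi:=1-b-c$. For an integer $m\geqslant0$ and a polynomial $g$ in one variable, define
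$$
\Phi_mg:=\rho^m\int_0^1g(b+\rho p)\,dF_{r+m}(p)\in\cP.
$$
If $g(q)=q^j$, then $\Phi_mg$ is homogeneous of degree $m+j$ and equals $\rho^mb^j$ plus a multiple of $\rho^{m+1}$. These polynomials therefore form a basis of $\cP$, and there is a unique linear functional $L_\lambda$ on $\cP$ such that
\begin{equation}\label{eq:L}
L_\lambda(\Phi_mg)=\lambda_{r+m}\int_0^1g\,dF_{r+m}
\end{equation}
for all $m$ and $g$. In particular, $L_\lambda(\rho^m)=\lambda_{r+m}$.

For a quadruple $\nu$ of nonnegative integers, with sum $|\nu|$, put
$$
\beta_\nu:=b^{\nu_1}\,(1-c)^{\nu_2}\,c^{\nu_3}\,(1-b)^{\nu_4}.
$$

\begin{lem}\label{lem:kernel}
The sequence $\lambda$ is $(n,r)$-admissible if and only if $L_\lambda(\beta_\nu)\geqslant0$ whenever $|\nu|=d$. In that case the same inequality holds whenever $|\nu|\leqslant d$.
\end{lem}

\begin{pf*}{Proof.}
Fix $R\subseteq N$ of cardinality $r$. We claim that
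\begin{equation}\label{eq:rep}
\partial_R(M_\lambda f)(\bx)=L_\lambda\big[(\partial_Rf)(b\BOne+\rho\bx)\big].
\end{equation}
Both sides are multilinear polynomials in the variables indexed by $N\setminus R$. For $U\subseteq N\setminus R$ of cardinality $m$, apply to them the functional
$$
\varphi\mapsto\int_0^1(\partial_U\varphi)(p\BOne)\,dF_{r+m}(p).
$$
By (\ref{eq:IM}) and Proposition~\ref{prop:index}, the left side gives $\lambda_{r+m}I_M(f,R\cup U)$. The right side gives $L_\lambda(\Phi_mg)$ with $g(q)=(\partial_{R\cup U}f)(q\BOne)$, which is the same number by (\ref{eq:L}). These functionals are unitriangular with respect to the monomials, so (\ref{eq:rep}) follows.

Now take $\bx=\BOne_T$ with $T\subseteq N\setminus R$. The coordinates of $b\BOne+\rho\bx$ equal $c$ on $T$ and $b$ elsewhere. Multilinear interpolation gives
$$
\partial_R(M_\lambda f)(\BOne_T)=\sum_{U\subseteq N\setminus R}L_\lambda(\beta_{\nu(T,U)})\,\partial_Rf(\BOne_U),
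$$
where $\nu(T,U):=(|U\setminus T|,\,|T\setminus U|,\,|T\cap U|,\,d-|T\cup U|)$. Hence the condition is sufficient.

Conversely, every $\nu$ with $|\nu|=d$ is of the form $\nu(T,U)$. Let $\varphi$ be the multilinear polynomial in the variables indexed by $N\setminus R$ that equals $1$ at $\BOne_U$ and $0$ at the other vertices. For $K$ large, the function
$$
f=\varphi\prod_{i\in R}x_i+K\sum_{|R'|=r,\ R'\neq R}\ \prod_{i\in R'}x_i
$$
is $r$-positive and satisfies $\partial_Rf=\varphi$. Thus admissibility gives $L_\lambda(\beta_\nu)\geqslant0$.

The last assertion follows from $\beta_\nu=b\beta_\nu+(1-b)\beta_\nu$.\qed
\end{pf*}

Lemma~\ref{lem:kernel} gives ${d+3\choose3}$ inequalities. The linear relations among them come from the differential operator
$$
\Theta\varphi:=b(1-b)\,\frac{\partial\varphi}{\partial b}+c(1-c)\,\frac{\partial\varphi}{\partial c}+(r+1)\,\chi\,\varphi.
$$

\begin{lem}\label{lem:theta}
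Every $L_\lambda$ vanishes on $\Theta\cP$. Conversely, a linear functional $L$ on $\cP$ that vanishes on $\Theta\cP$ equals $L_\lambda$, where $\lambda_{r+m}=L(\rho^m)$ for $m\geqslant0$.
\end{lem}

\begin{pf*}{Proof.}
See Appendix A.\qed
\end{pf*}

We call $\nu$ and $\beta_\nu$ {\em balanced}\/ if $|\nu_1-\nu_2|\leqslant1$ and $|\nu_3-\nu_4|\leqslant1$. The next lemma is the key step.

\begin{lem}\label{lem:balance}
Every $\beta_\nu$ is congruent modulo $\Theta\cP$ to a linear combination, with nonnegative coefficients, of balanced $\beta_{\nu'}$ with $|\nu'|=|\nu|$.
\end{lem}

\begin{pf*}{Proof.}
For any quadruple $\kappa$ we have
$$
\Theta\beta_\kappa=\big[(\kappa_1+\kappa_3+r+1)-(\kappa_1+\kappa_4+r+1)\,b-(\kappa_2+\kappa_3+r+1)\,c\big]\,\beta_\kappa.
$$
Rewriting the bracket in two ways, we obtain the following congruences modulo $\Theta\cP$:
\begin{align}
(\kappa_1+\kappa_4+r+1)\,b\beta_\kappa&\equiv(\kappa_1+\kappa_3+r+1)(1-c)\beta_\kappa+(\kappa_1-\kappa_2)\,c\beta_\kappa,\label{eq:I}\\
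(\kappa_2+\kappa_4+r+1)\,b\beta_\kappa&\equiv(\kappa_2+\kappa_3+r+1)(1-c)\beta_\kappa+(\kappa_1-\kappa_2)(1-b)\beta_\kappa.\label{eq:II}
\end{align}

We use induction on $J(\nu):=(\nu_1-\nu_2)^2+(\nu_3-\nu_4)^2$. Suppose that $\nu$ is not balanced. The substitution $(b,c)\mapsto(c,b)$ commutes with $\Theta$, and $(b,c)\mapsto(1-b,1-c)$ anticommutes with it, so both preserve $\Theta\cP$. They generate a group that permutes the four factors $b,1-c,c,1-b$ transitively and preserves their partition into the pairs $\{b,1-c\}$ and $\{c,1-b\}$. This group preserves $J$ and balancedness. We may therefore assume that $D:=\nu_1-\nu_2\geqslant2$.

Write $\beta_\nu=b\beta_\kappa$, so that $\kappa_1-\kappa_2\geqslant1$. Use (\ref{eq:I}) if $\nu_3\leqslant\nu_4$, and (\ref{eq:II}) otherwise. This expresses $\beta_\nu$ as a positive combination of two terms whose quadruples have the same sum as $\nu$. Put $D':=|\nu_3-\nu_4|$. The values of $J$ for these two terms are
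$$
(D-2)^2+D'^2\qquad\mbox{and}\qquad(D-1)^2+(D'-1)^2.
$$
Since $D\geqslant2$, both are smaller than $J(\nu)=D^2+D'^2$, and the induction hypothesis applies.\qed
\end{pf*}

To evaluate $L_\lambda$ on balanced terms, we use the following operators on sequences:
$$
(Zy)_s:=y_{s+1},\qquad(Xy)_s:=\frac{s\,y_{s-1}+(s+1)\,y_{s+1}}{2s+1},\qquad X_\pm:=\frac{X\pm1}2.
$$
Here $X$ is the operator of the three-term recurrence of the Legendre polynomials. For $h\in\{0,\ldots,d\}$, put $i:=\lfloor h/2\rfloor$ and $j:=\lfloor(d-h)/2\rfloor$, and define
\begin{equation}\label{eq:E}
E_h(\lambda):=\Big[(1-Z)^{h-2i}\,(1+Z)^{d-h-2j}\,X_-^{\,i}\,X_+^{\,j}\,\lambda\Big]_{r+i+j}.
\end{equation}
The exponents of $1-Z$ and $1+Z$ are $0$ or $1$. The form $E_h$ involves only $\lambda_r,\ldots,\lambda_n$, and its computation uses $X$ only at indices $s$ with $r<s<n$.

\begin{lem}\label{lem:eval}
If $\nu$ is balanced and $|\nu|=d$, then $L_\lambda(\beta_\nu)=C_\nu\,E_{\nu_1+\nu_2}(\lambda)$, where $C_\nu>0$ does not depend on $\lambda$.
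\end{lem}

\begin{pf*}{Proof.}
See Appendix B.\qed
\end{pf*}

We can now answer the question of the introduction.

\begin{thm}\label{thm:main}
Let $0\leqslant r\leqslant n$. The sequence $\lambda$ is $(n,r)$-admissible if and only if
$$
E_h(\lambda)\geqslant0\qquad(h=0,\ldots,n-r).
$$
\end{thm}

\begin{pf*}{Proof.}
By Lemmas~\ref{lem:kernel}, \ref{lem:theta}, and \ref{lem:balance}, admissibility is equivalent to $L_\lambda(\beta_\nu)\geqslant0$ for all balanced $\nu$ with $|\nu|=d$. Every $h\in\{0,\ldots,d\}$ equals $\nu_1+\nu_2$ for some such $\nu$. We conclude by Lemma~\ref{lem:eval}.\qed
\end{pf*}

\begin{rem}
For the Hammer--Holzman approximations, $F_s$ is replaced by the point mass at $1/2$. Lemma~\ref{lem:kernel} then gives the classical conditions $[(1-Z)^h(1+Z)^{d-h}\lambda]_r\geqslant0$. Up to positive factors, these are obtained from (\ref{eq:E}) by replacing $X$ with $(Z+Z^{-1})/2$.
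\end{rem}

We next invert the forms $E_h$. Assume $d\geqslant1$, let $k:=r+\lfloor d/2\rfloor$, and put
$$
\big(N_0(y),N_1(y)\big):=\begin{cases}(y_k+y_{k+1},\ y_k-y_{k+1}),&\mbox{if $d$ is odd,}\\(y_k,\ y_{k-1}-y_{k+1}),&\mbox{if $d$ is even.}\end{cases}
$$
For $z\in\R$, the solutions $(y_r,\ldots,y_n)$ of
\begin{equation}\label{eq:rec}
(Xy)_s=z\,y_s\qquad(r<s<n)
\end{equation}
form a plane, on which $N_0$ and $N_1$ are coordinates. Let $y^0(z)$ and $y^1(z)$ be the solutions with coordinates $(1,0)$ and $(0,1)$. Running the recurrence outward from $k$ shows that $y^\epsilon_s(z)$ is a polynomial in $z$ of degree at most $\lfloor(d-\epsilon)/2\rfloor$. Hence there are unique numbers $e^{(h)}_s$ such that, for $\epsilon\in\{0,1\}$ and $r\leqslant s\leqslant n$,
$$
y^\epsilon_s(z)=\sum_{\textstyle{0\leqslant h\leqslant d\atop h\equiv\epsilon\ ({\rm mod}\ 2)}}e^{(h)}_s\,\Big(\frac{z-1}2\Big)^{\lfloor h/2\rfloor}\Big(\frac{z+1}2\Big)^{\lfloor(d-h)/2\rfloor}.
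$$

\begin{prop}\label{prop:inverse}
For $d\geqslant1$ and every $\lambda$, we have
$$
\lambda_s=\sum_{h=0}^de^{(h)}_s\,E_h(\lambda)\qquad(r\leqslant s\leqslant n).
$$
Thus the forms $E_0,\ldots,E_d$ are linearly independent, and the admissible vectors $(\lambda_r,\ldots,\lambda_n)$ form the simplicial cone generated by $e^{(0)},\ldots,e^{(d)}$.
\end{prop}

\begin{pf*}{Proof.}
If $y$ solves (\ref{eq:rec}) and $\epsilon$ is the parity of $h$, then
$$
E_h(y)=\Big(\frac{z-1}2\Big)^{\lfloor h/2\rfloor}\Big(\frac{z+1}2\Big)^{\lfloor(d-h)/2\rfloor}N_\epsilon(y).
$$
For such $y$ the formula reduces to $y=N_0(y)\,y^0(z)+N_1(y)\,y^1(z)$, which is true. The Legendre polynomials give solutions $(P_r(z),\ldots,P_n(z))$, and these span $\R^{d+1}$ as $z$ varies. So the formula holds in general. It shows that $(E_0,\ldots,E_d)$ is a linear bijection of $\R^{d+1}$, and the last assertion follows from Theorem~\ref{thm:main}.\qed
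\end{pf*}

\begin{exmp}\label{ex:small}
For $n=3$, the operator $M_\lambda$ preserves monotonicity if and only if
$$
\lambda_3\leqslant\lambda_1\qquad\mbox{and}\qquad5\,|\lambda_2|\leqslant2\lambda_1+3\lambda_3.
$$
The generators are proportional to $(1,1,1)$, $(3,0,-2)$, and $(1,-1,1)$. For $\lambda_s=\eta^s$ we get $E_2(\lambda)=\eta(1-\eta)(2-3\eta)/10$, which is negative when $2/3<\eta<1$. For $n=4$, the conditions are
$$
10\,|\lambda_2-\lambda_4|\leqslant7(\lambda_1-\lambda_3)\qquad\mbox{and}\qquad|25\lambda_2+10\lambda_4|\leqslant7\lambda_1+28\lambda_3.
$$
\end{exmp}

The criterion also tells how much of the best approximation of degree two can be kept.

\begin{cor}\label{cor:two}
Let $n\geqslant2$.
\begin{itemize}
\item[(i)] The operator $A_1+\eta(A_2-A_1)$ preserves monotonicity if and only if
$$
|\eta|\leqslant\frac4{5(n-1)}\quad(n\mbox{ odd}),\qquad|\eta|\leqslant\frac{4(n+3)}{5(n^2+2n-4)}\quad(n\mbox{ even}).
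$$
\item[(ii)] For $0\leqslant k\leqslant n$, the projector $A_k$ preserves monotonicity if and only if $k\in\{0,1,n\}$.
\end{itemize}
\end{cor}

\begin{pf*}{Proof.}
(i) Take $r=1$ and $\lambda=(1,1,\eta,0,0,\ldots)$. Let $i+j=m$ and $y:=X_-^iX_+^j\lambda$. In
$$
2^my=\big(X^m+(j-i)X^{m-1}+\cdots\big)\lambda,
$$
only the displayed terms contribute at indices greater than $m$. We obtain
$$
(y_{m+1},\,y_{m+2},\,y_{m+3})=C\,\Big(\frac25+(j-i)\eta,\ \frac{m+2}{2m+5}\,\eta,\ 0\Big)
$$
with $C>0$ depending only on $m$. If $n-1=2m$, the conditions of Theorem~\ref{thm:main} reduce to $m|\eta|\leqslant2/5$. If $n-1=2m+1$, they reduce to $\big(m+\frac{m+2}{2m+5}\big)|\eta|\leqslant2/5$. These are the stated bounds.

(ii) The cases $k=0$ and $k=n$ are clear, and $k=1$ follows from (i). Let $2\leqslant k<n$. By Lemma~\ref{lem:kernel}, an $(n,1)$-admissible sequence is $(k+1,1)$-admissible, so we may assume $n=k+1$. The form $E_2$ vanishes on constant sequences, and its coefficient of $\lambda_n$ is positive. It is therefore negative when $\lambda_0=\cdots=\lambda_{n-1}=1$ and $\lambda_n=0$.\qed
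\end{pf*}

\section{Penalized approximations and harmonic numbers}

Instead of suppressing high-order interactions, one may penalize them. Given weights $w_0,\ldots,w_n\geqslant0$ and a level $\tau>0$, consider the minimization over $\hat g\in V_n$ of
\begin{equation}\label{eq:pen}
\|\hat f-\hat g\|^2+\tau\sum_{s=0}^nw_s\,\|(A_s-A_{s-1})\hat g\|^2.
\end{equation}
The operators $A_s-A_{s-1}$ are mutually orthogonal projectors. Hence the unique minimizer is $M_\lambda\hat f$, with $\lambda_s=1/(1+\tau w_s)$.

\begin{defn}
We say that $w$ is an {\em $(n,r)$-penalty}\/ if, for every $\tau>0$ and every $r$-positive $\hat f\in V_n$, the minimizer of (\ref{eq:pen}) is $r$-positive.
\end{defn}

\begin{prop}\label{prop:pen}
For nonnegative weights $w_0,\ldots,w_n$, the following are equivalent:
\begin{itemize}
\item[(i)] $w$ is an $(n,r)$-penalty,
\item[(ii)] $E_h(w)\leqslant0$ for $h=1,\ldots,n-r$,
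\item[(iii)] $(K-w_s)_s$ is $(n,r)$-admissible for all sufficiently large $K$.
\end{itemize}
\end{prop}

\begin{pf*}{Proof.}
The operators $X_-$ and $1-Z$ annihilate the constant sequence $1$, and $X_+$ fixes it. So $E_0(1)>0$ and $E_h(1)=0$ for $h\geqslant1$.

$(i)\Rightarrow(ii)$ For $h\geqslant1$ and $\lambda_s=1/(1+\tau w_s)$, Theorem~\ref{thm:main} gives $0\leqslant E_h(\lambda)=-\tau E_h(w)+O(\tau^2)$ as $\tau\to0$.

$(ii)\Rightarrow(iii)$ This follows from Theorem~\ref{thm:main} and the values of $E_h(1)$.

$(iii)\Rightarrow(i)$ The admissible vectors form a closed convex cone containing $1$. This cone is stable under termwise products, since these correspond to compositions of the operators (\ref{eq:M}). For large $K\geqslant\max_sw_s$, it therefore contains
$$
\sum_{l\geqslant0}\frac{\tau^l\,(K-w_s)^l}{(1+\tau K)^{l+1}}=\frac1{1+\tau w_s}.\qed
$$
\end{pf*}

In the Hammer--Holzman setting, the weights $w_s=s$ preserve monotonicity, because they generate the noise semigroup. Here they fail for $n=3$, where $E_2(w)=1/10$. The correct replacement is $w_s=H_s$.

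\begin{cor}\label{cor:harm}
The weights $w_s=H_s$ form an $(n,r)$-penalty for all $0\leqslant r\leqslant n$. Equivalently, the minimizer of (\ref{eq:harmpen}) is $r$-positive whenever $\hat f$ is.
\end{cor}

\begin{pf*}{Proof.}
For $s\geqslant1$ we have $(s+1)(H_{s+1}-H_s)=s(H_s-H_{s-1})$, that is, $(XH)_s=H_s$. Hence $E_h(H)=0$ for $h\geqslant2$. If $d\geqslant1$, then $E_1(H)$ is of the form $H_k-H_{k+1}$ or $H_k-H_{k+2}$, which is negative. So Proposition~\ref{prop:pen} applies.

Finally, $\|\hat g-A_k\hat g\|^2=\sum_{s>k}\|(A_s-A_{s-1})\hat g\|^2$, so (\ref{eq:harmpen}) is (\ref{eq:pen}) with $w=H$.\qed
\end{pf*}

The next theorem shows that logarithmic growth is a real limit, already for a fixed number of criteria.

\begin{thm}\label{thm:harm}
Let $r<s\leqslant(n+r)/2$. Every $(n,r)$-admissible $\lambda$ satisfies
\begin{equation}\label{eq:harm}
\lambda_r-\lambda_s\leqslant(r+1)(H_s-H_r)\,(\lambda_r-\lambda_{r+1}),
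\end{equation}
and every $(n,r)$-penalty $w$ satisfies
$$
w_s-w_r\leqslant(r+1)(H_s-H_r)\,(w_{r+1}-w_r).
$$
The constant is optimal in both inequalities.
\end{thm}

\begin{pf*}{Proof.}
Put $L:=L_\lambda$ and $m:=s-r$, so that $2m\leqslant d$. The multilinear polynomial
$$
1+\prod_{l=1}^m(y_l-x_l)-\prod_{l=1}^m(1-x_l)-\prod_{l=1}^my_l
$$
is nonnegative on $\{0,1\}^{2m}$. Indeed, it vanishes if all $x_l=0$ or all $y_l=1$, and otherwise its last two terms vanish. By multilinear interpolation, its value at $x_l=b$, $y_l=c$ is a nonnegative combination of the $\beta_\nu$ with $|\nu|=2m$. Lemma~\ref{lem:kernel} then gives
$$
\lambda_r-\lambda_s=L(1-\rho^m)\leqslant L\big(1-(1-b)^m\big)+L(1-c^m).
$$
Expanding the right side in geometric sums, we get
\begin{equation}\label{eq:geom}
\lambda_r-\lambda_s\leqslant\sum_{t=0}^{m-1}\Big[L\big(b(1-b)^t\big)+L\big((1-c)c^t\big)\Big].
\end{equation}
Apply (\ref{eq:I}) with $\kappa=(0,0,0,t)$ and with $\kappa=(0,0,t,0)$. By Lemma~\ref{lem:theta},
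\begin{align*}
(t+r+1)\,L\big(b(1-b)^t\big)&=(r+1)\,L\big((1-c)(1-b)^t\big)\leqslant(r+1)\,L(1-c),\\
(t+r+1)\,L\big((1-c)c^t\big)&=(r+1)\,L(bc^t)\leqslant(r+1)\,L(b).
\end{align*}
The inequalities hold because $(1-c)(1-(1-b)^t)$ and $b(1-c^t)$ are sums of terms $\beta_\nu$ with $|\nu|\leqslant m$. Since $L(b)+L(1-c)=L(1-\rho)=\lambda_r-\lambda_{r+1}$, substitution in (\ref{eq:geom}) proves (\ref{eq:harm}).

The inequality for $w$ follows by taking $\lambda=K-w$, as in Proposition~\ref{prop:pen}. By Corollary~\ref{cor:harm}, equality is attained for $w=H$ and for $\lambda=K-H$ with $K$ large.\qed
\end{pf*}

For monotonicity, the theorem reads
$$
w_s-w_1\leqslant2(H_s-1)(w_2-w_1)\qquad\big(2\leqslant s\leqslant(n+1)/2\big).
$$
In particular, no fixed sequence of weights with $w_s/\log s$ unbounded preserves monotonicity for all $n$ and all $\tau$. We do not know whether (\ref{eq:harm}) holds for all $s\leqslant n$.

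\section{Sequences admissible in every dimension}

We finish with the intersection of the cones of Section 2 over all $n$. The Legendre functions of the second kind are given for $z>1$ by Heine's integral \cite[\S14.12]{DLMF},
\begin{equation}\label{eq:heine}
Q_s(z)=\int_0^\infty\big(z+\sqrt{z^2-1}\,\cosh t\big)^{-s-1}\,dt,
\end{equation}
and they satisfy $Q_s(-z)=(-1)^{s+1}Q_s(z)$. For $s\geqslant r$, put
$$
\Lambda_s(\gamma):=\begin{cases}Q_s(1/\gamma)/Q_r(1/\gamma),&\mbox{if $0<|\gamma|<1$,}\\\gamma^{s-r},&\mbox{if $\gamma\in\{-1,0,1\}$,}\end{cases}
$$
with $0^0=1$. These sequences play for Lov\'asz extensions the role of the geometric sequences in the Hammer--Holzman problem. As explained in the introduction, the next result is essentially a form of the odds ratio decomposition of \cite{Sup26}.

\begin{prop}\label{prop:alln}
Fix $r\geqslant0$. The sequence $\lambda$ is $(n,r)$-admissible for all $n\geqslant r$ if and only if there is a finite positive measure $\mu$ on $[-1,1]$ such that
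$$
\lambda_s=\int_{[-1,1]}\Lambda_s(\gamma)\,d\mu(\gamma)\qquad(s\geqslant r).
$$
\end{prop}

\begin{pf*}{Proof.}
See Appendix C.\qed
\end{pf*}

\section*{Appendix A: Proof of Lemma \ref{lem:theta}}

Let $Y:=b(1-b)\,\partial/\partial b+c(1-c)\,\partial/\partial c$, so that $\Theta=Y+(r+1)\chi$ and $Y\rho=\chi\rho$. For a polynomial $g$ in one variable, put
$$
(\theta_sg)(q):=q(1-q)\,g'(q)+(s+1)(1-2q)\,g(q).
$$
Integration by parts gives
\begin{equation}\label{eq:ibp}
\int_0^1\theta_sg\,dF_s=0.
\end{equation}
We claim that
\begin{equation}\label{eq:inter}
\Theta\,\Phi_mg=\Phi_m(\theta_sg)\qquad(s=r+m).
\end{equation}
Put $q:=b+\rho p=(1-p)b+pc$. Then $Yq=q(1-q)-p(1-p)\rho^2$, and hence
$$
\Theta\,\Phi_mg=\rho^m\int_0^1\Big[\big(q(1-q)-p(1-p)\rho^2\big)\,g'(q)+(s+1)\,\chi\,g(q)\Big]\,dF_s(p).
$$
Applying (\ref{eq:ibp}) to the polynomial $p\mapsto g(b+\rho p)$, we get
$$
-\rho^2\int_0^1p(1-p)\,g'(q)\,dF_s(p)=(s+1)\,\rho\int_0^1(1-2p)\,g(q)\,dF_s(p).
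$$
Since $\rho(1-2p)+\chi=1-2q$, this proves (\ref{eq:inter}).

The polynomials $\Phi_mg$ span $\cP$. So (\ref{eq:L}), (\ref{eq:ibp}), and (\ref{eq:inter}) show that $L_\lambda$ vanishes on $\Theta\cP$.

For the converse, note that $\theta_s$ raises the degree of every nonzero polynomial by exactly one. Thus every $g$ is the sum of a constant and a polynomial $\theta_s\tilde g$. By (\ref{eq:ibp}), the constant is $\int_0^1g\,dF_s$. If $L$ vanishes on $\Theta\cP$, then (\ref{eq:inter}) gives
$$
L(\Phi_mg)=L(\rho^m)\int_0^1g\,dF_{r+m},
$$
which is (\ref{eq:L}).\qed

\section*{Appendix B: Proof of Lemma \ref{lem:eval}}

Write $L:=L_\lambda$, and put
$$
u:=b(1-c),\qquad\bar u:=c(1-b),\qquad\sigma:=u+\bar u.
$$
Then $\rho=\bar u-u$. With $Y$ as in Appendix A, direct computation gives
$$
Yu=\chi u,\qquad Y\bar u=\chi\bar u,\qquad Y\chi=\rho^2-\sigma,\qquad\chi^2=1-2\sigma+\rho^2.
$$
Let $W$ be a homogeneous polynomial of degree $t$ in $u$ and $\bar u$, and put $s:=r+t+1$. Then
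$$
\Theta W=s\,\chi W,\qquad\Theta(\chi W)=\big[s-(2s+1)\sigma+(s+1)\rho^2\big]\,W.
$$
By Lemma~\ref{lem:theta}, it follows that
\begin{equation}\label{eq:two}
L(\chi W)=0,\qquad L(\sigma W)=\frac{s\,L(W)+(s+1)\,L(\rho^2W)}{2s+1}.
\end{equation}

We next show that, for all $i,j,m\geqslant0$,
\begin{equation}\label{eq:uv}
L(u^i\bar u^j\rho^m)=\big(X_-^iX_+^j\lambda\big)_{r+i+j+m}.
\end{equation}
This holds for $i=j=0$. Assume that it holds for a pair $(i,j)$ and all $m$. Put $y:=X_-^iX_+^j\lambda$, $W:=u^i\bar u^j\rho^m$, and $s:=r+i+j+m+1$. The values of $L$ at $W$, $\rho W$, $\rho^2W$ are $y_{s-1}$, $y_s$, $y_{s+1}$. So (\ref{eq:two}) gives $L(\sigma W)=(Xy)_s$. Since $u=(\sigma-\rho)/2$ and $\bar u=(\sigma+\rho)/2$, we obtain (\ref{eq:uv}) for $(i+1,j)$ and for $(i,j+1)$.

Now let $\nu$ be balanced, with $|\nu|=d$ and $\nu_1+\nu_2=h$. Let $i,j$ be as in (\ref{eq:E}), and put $W:=u^i\bar u^j$, $y:=X_-^iX_+^j\lambda$, and $k:=r+i+j$. Then $\beta_\nu$ equals $W$, multiplied by one of $b,1-c$ if $h$ is odd, and by one of $c,1-b$ if $d-h$ is odd. We use (\ref{eq:two}) and (\ref{eq:uv}) in each of the four cases.
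\begin{itemize}
\item If $h$ and $d-h$ are even, then $L(\beta_\nu)=y_k$.

\item If only $h$ is odd, the extra factor is $(1-\rho\pm\chi)/2$. Hence $L(\beta_\nu)=(y_k-y_{k+1})/2$.

\item If only $d-h$ is odd, the extra factor is $(1+\rho\pm\chi)/2$. Hence $L(\beta_\nu)=(y_k+y_{k+1})/2$.

\item If both are odd, the extra factor is one of
\begin{align*}
bc&=\tfrac12(1-\sigma-\chi),&(1-b)(1-c)&=\tfrac12(1-\sigma+\chi),\\
b(1-b)&=\tfrac12(\sigma-\rho^2-\rho\chi),&c(1-c)&=\tfrac12(\sigma-\rho^2+\rho\chi).
\end{align*}
The terms containing $\chi$ contribute nothing, and
\begin{align*}
L\big((1-\sigma)W\big)&=\frac{k+2}{2k+3}\,(y_k-y_{k+2}),\\
L\big((\sigma-\rho^2)W\big)&=\frac{k+1}{2k+3}\,(y_k-y_{k+2}).
\end{align*}
\end{itemize}
In every case $L(\beta_\nu)$ is a fixed positive multiple of $E_h(\lambda)$.\qed

\section*{Appendix C: Proof of Proposition \ref{prop:alln}}

On the open square $(0,1)^2$, use the coordinates $(t,\zeta)\in\R^2$ defined by
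$$
\log\frac b{1-b}=t-\zeta,\qquad\log\frac c{1-c}=t+\zeta,
$$
and put $\omega:=1/(\cosh t+\cosh\zeta)$. Then $Y=\partial/\partial t$, $\rho=\omega\sinh\zeta$, and $Y\omega=\chi\omega$. Hence
\begin{equation}\label{eq:flow}
\Theta\varphi=\omega^{-r-1}\,\frac\partial{\partial t}\big(\omega^{r+1}\varphi\big).
\end{equation}
For $|\gamma|<1$, let $\pi_\gamma$ be the probability measure proportional to $\omega^{r+1}dt$ on the curve $\tanh\zeta=\gamma$. Let $\pi_1$ and $\pi_{-1}$ be the point masses at $(b,c)=(0,1)$ and $(1,0)$. Each $\pi_\gamma$ annihilates $\Theta\varphi$ for all $\varphi\in C^1([0,1]^2)$. This follows from (\ref{eq:flow}) when $|\gamma|<1$, and from the vanishing of the coefficients of $\Theta$ at the two corners.

For $\zeta>0$ and $z=\coth\zeta$, we have $\rho=(z+\sqrt{z^2-1}\,\cosh t)^{-1}$. So (\ref{eq:heine}) gives
$$
\int\rho^m\,d\pi_\gamma=\Lambda_{r+m}(\gamma)
$$
for $0<\gamma<1$. The same formula holds for $-1<\gamma<0$ by parity, and it is clear for $\gamma\in\{-1,0,1\}$.

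If $\lambda$ has the stated form, Lemma~\ref{lem:theta} shows that $L_\lambda$ is integration against the positive measure $\int\pi_\gamma\,d\mu(\gamma)$. By Lemma~\ref{lem:kernel}, $\lambda$ is admissible for all $n$.

Conversely, suppose that $\lambda$ is admissible for all $n$, so that $L_\lambda(\beta_\nu)\geqslant0$ for every $\nu$. By the theorem of Hildebrandt and Schoenberg \cite{HilSch33}, a linear functional on $\cP$ that is nonnegative on all $\beta_\nu$ is integration against a finite positive measure $\pi$ on $[0,1]^2$. Polynomials are dense in $C^1([0,1]^2)$, so $\int\Theta\varphi\,d\pi=0$ for all $\varphi$ in that space. It remains to show that $\pi$ is a mixture of the $\pi_\gamma$.

First take $\varphi$ with compact support in the open square. By (\ref{eq:flow}), the Radon measure $\omega^{-r-1}\pi$ on $\R^2$ has zero derivative in $t$. It is therefore the product of $dt$ and a measure in $\zeta$. Thus the restriction of $\pi$ to the open square is a mixture of the $\pi_\gamma$ with $|\gamma|<1$. Subtracting it, we may assume that $\pi$ is carried by the boundary.

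Next take $\varphi=(1-b)\psi(c)$, where $\psi$ is $C^1$ with compact support in $(0,1)$. On the boundary, $\Theta\varphi$ vanishes outside the open edge $b=0$, where it equals $c^{-r}(1-c)\,(c^{r+1}\psi)'$. So on that edge $\pi$ is a constant multiple of $c^r(1-c)^{-1}dc$. Since $\pi$ is finite, the constant is zero. The substitutions used in the proof of Lemma~\ref{lem:balance} give the same conclusion for the other three open edges.

Finally, at the corners we have $\Theta\chi=(r+1)\chi^2$. So $\pi$ has no mass at $(0,0)$ or $(1,1)$, and it is a combination of $\pi_1$ and $\pi_{-1}$. The formula for $\lambda$ follows from $\lambda_{r+m}=L_\lambda(\rho^m)$.\qed

\end{document}
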